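# Linear Optimizers for Many Groups: The Pigou–Dalton Principle Is the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that minimizes weighted average loss can be used to minimize any Lipschitz objective of a constant number of group losses, and any convex objective of many. We ask which non-convex objectives remain within reach when the number $K$ of groups is large. We answer this for every Lipschitz objective that treats the groups symmetrically. Let $\gamma$ be the largest amount by which evening out the losses can increase the objective. If each group has $d$ losses, error $\gamma+\epsilon$ is attainable with $2^{O(\epsilon^{-d/2})}$ calls to the linear optimizer, whatever $K$ is, and the exponent is optimal. Error $\gamma-\epsilon$ takes $2^{\Omega(\epsilon^2K)}$ calls, and is NP-hard even when linear optimization takes polynomial time. The tractable symmetric objectives are therefore exactly those that obey the Pigou–Dalton transfer principle. For objectives that always favor inequality, we determine the exact exponential rate of the number of calls, which is given by a rate–distortion function.

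## 1 Introduction

A delivery service may be audited in every postal code it serves, and a lender in every combination of age, sex and region. The groups then number in the hundreds, and the standard to be met is seldom convex. A regulator might, for instance, tolerate unequal delivery times when the average is short but penalize them when it is long.

Alabi, Immorlica and Kalai (2018), henceforth AIK, model such tasks as

$$\min_{c\in\mathcal C} f(\ell_1(c),\dots,\ell_K(c)).\tag{1}$$

Here $\ell_k(c)$ is the loss of choice $c$ on group $k$, and choices may be randomized. The set $\mathcal C$ is reached through a *linear optimizer*, which minimizes weighted sums of the losses. AIK solve (1) for every Lipschitz $f$ with a number of calls exponential in $K$, and for convex $f$ with polynomially many. They also treat one non-convex objective over many groups, a blend of total loss and the Gini index, by a separate argument. We ask what general property lies behind that exception.

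We consider *anonymous* objectives, whose value does not change when the groups are relabeled. The Pigou–Dalton principle of welfare economics says that shifting some loss from a worse-off group to a better-off one, without reversing their order, should not increase $f$. Anonymous objectives that obey it are called Schur-convex. They need not be convex or even quasi-convex, since the minimum of any number of them is another.

Write $x\prec y$ if $x$ can be reached from $y$ by such transfers and relabelings. The *transfer gap*

$$\gamma(f)=\max_{x\prec y}\ \bigl(f(x)-f(y)\bigr)\tag{2}$$

measures how badly $f$ violates the principle. It turns out to be exactly the error that a linear optimizer can efficiently guarantee.

**Theorems 4 and 5 (Informal version).** *Let $f:[0,1]^K\to\mathbb R$ be anonymous and Lipschitz in the root-mean-square distance, with $K$ large. Problem (1) can be solved to within $\gamma(f)+\epsilon$ with $2^{O(1/\sqrt\epsilon)}$ calls, and some Schur-convex $f$ need $2^{\Omega(1/\sqrt\epsilon)}$. For every such $f$, solving it to within $\gamma(f)-\epsilon$ takes $2^{\Omega(\epsilon^2K)}$ calls.*

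As an example, AIK motivate non-convexity by diminishing returns, as in $f(l)=\frac1K\sum_k\sqrt{l_k}$. A single call that minimizes average loss has error at most $1/4$ for this objective. Any fixed improvement on $1/4$ takes exponentially many calls.

**Several losses per group.** Our results allow each group $d$ losses, such as its false positive and false negative rates. The optimal number of calls becomes $2^{\Theta(\epsilon^{-d/2})}$.

**Computational hardness.** The threshold remains when the optimizer is not a black box. Beating $\gamma(f)$ is NP-hard on explicit instances that have an exact polynomial-time linear optimizer (Theorem 6).

**Below the threshold.** Some objectives, like the average square root, are never decreased by a transfer. For these we find the limiting optimal error with $e^{RK}$ calls for every $R>0$ (Theorem 9). It is achieved by repeatedly merging the groups at random into a few blocks and running AIK's algorithm on the blocks.

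**Organization.** Sections 2 and 3 cover earlier work and notation. Section 4 gives the algorithm and the threshold, and Section 5 applies them to classification. Section 6 treats Schur-concave objectives. The longer proofs are in the appendix.

## 2 Related Work

**Reductions to linear optimization.** Narasimhan et al. (2015) reduce concave and ratio-of-linear performance measures to cost-sensitive classification. Agarwal et al. (2018) handle linear fairness constraints over many groups, and Celis et al. (2019) handle linear-fractional ones. These works, like AIK, give sufficient conditions for tractability. We know of no earlier converse for anonymous objectives.

**Majorization in algorithms.** Marshall et al. (2011) is the standard reference for the order $\prec$. Goel and Meyerson (2006) use it to optimize many fairness objectives at once, and Perny et al. (2013) approximate the set of Lorenz-optimal solutions. Chakrabarty and Swamy (2019) and Gupta et al. (2023) handle symmetric norms by enumerating $K^{O(1/\epsilon)}$ coarse sorted profiles, with multiplicative error. Kim et al. (2019) convexify permutation-invariant sets.

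The idea of guessing the optimum's profile would already give an upper bound independent of $K$, with a worse exponent. We instead enumerate convex test functions, using the entropy bound of Bronshtein (1976). The duality behind this is a finite form of the duality for barycentric transport costs (Gozlan et al., 2017).

**Lower bounds.** Hiding a random point beyond a ball is the usual way to show that radii of convex bodies are hard to estimate (Brieden et al., 2001). Vondrák (2013) turns a "symmetry gap" into query lower bounds for submodular maximization. Dobzhinski and Vondrák (2012) make those bounds computational with list-decodable codes, and we borrow that idea. Our threshold is a quantitative counterpart of the classical fact that the weak limits of rearrangements of a function are the functions it majorizes (see Ryff, 1965).

**Rate–distortion theory.** Section 6 uses the method of types and random covering (Csiszár and Körner, 2011). It also uses a convex body defined by an entropy constraint, as in Dyer et al. (1992). Banerjee et al. (2005) relate Jensen gaps to rate–distortion functions. Arman et al. (2026) use rate–distortion functions to cover permutation-invariant sets by balls.

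## 3 Mathematical Notation

Fix $d\ge1$ and let $U=[0,1]^d$. Constants may depend on $d$. A loss vector is $x=(x_1,\dots,x_K)\in U^K$. With $|\cdot|$ the Euclidean length in $\mathbb R^d$, let

$$\langle w,x\rangle=\frac1K\sum_kw_k\cdot x_k,\qquad \|x\|=\langle x,x\rangle^{1/2},\qquad \|x\|_\infty=\max_k|x_k|.$$

We call $f$ *Lipschitz* if $|f(x)-f(y)|\le\|x-y\|$. Other Lipschitz constants are handled by scaling. For $\psi:U\to\mathbb R$, let $\bar\psi(x)=\frac1K\sum_k\psi(x_k)$. The coordinatewise positive part is $(\cdot)_+$.

Let $\Pi(y)$ be the convex hull of the rearrangements $\pi y=(y_{\pi(1)},\dots,y_{\pi(K)})$. Write $x\prec y$ if $x\in\Pi(y)$. Equivalently, $x_k=\sum_iB_{ki}y_i$ for a doubly stochastic matrix $B$. For $d=1$ this is the relation of Section 1, and for $d>1$ it is its standard extension (Kolm, 1977).

Define $\gamma(f)$ by (2). The objective $f$ is *Schur-convex* if $\gamma(f)=0$, and *Schur-concave* if $-f$ is Schur-convex.

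To speak of one objective for all $K$, we use *distributional* objectives. Such an $f$ assigns a number to each finitely supported random variable $X\in U$, depends only on the law of $X$, and satisfies
$$|f(X)-f(X')|\le(\mathbb E|X-X'|^2)^{1/2}.$$
Applying $f$ to $x_k$ for a uniformly random $k$ gives an anonymous Lipschitz objective $f_K(x)$, also written $f(x)$. Let $\gamma(f)=\sup_K\gamma(f_K)$. Repeating a pair $x\prec y$ many times, and padding with a bounded number of groups, shows that the supremum is a limit.

Entropy $H$ and mutual information $I$ are in nats.

## 4 Anonymous Objectives

We use AIK's model. There is a set $\mathcal C$ of choices, a comparison set $\bar{\mathcal C}\subseteq\mathcal C$, and a loss $\ell:\mathcal C\to U^K$. Both sets are closed under uniform mixtures, and the loss of a mixture is the average of the losses. Let $\mathrm{opt}=\inf_{\bar c\in\bar{\mathcal C}}f(\ell(\bar c))$. Words in parentheses give a variant for optimizers that accept only nonnegative weights.

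**Definition 1 (Oracles).** A *(nonnegative) linear optimizer* $M_\tau$ maps each (nonnegative) $w$ to a choice with
$$\langle w,\ell(M_\tau(w))\rangle\le\langle w,\ell(\bar c)\rangle+\tau\|w\|\quad\text{for all }\bar c\in\bar{\mathcal C}.$$
A *loss assessor* $\ell_\tau:\mathcal C\to U^K$ satisfies $\|\ell_\tau(c)-\ell(c)\|\le\tau$.

**Definition 2 (Error).** A *reduction* is an algorithm, possibly randomized, that knows $f$ and learns about the instance only through the oracles. It has *error* $\Delta$ if on every instance, with probability at least $2/3$, it outputs $c\in\mathcal C$ with $f(\ell(c))\le\mathrm{opt}+\Delta$.

Our lower bounds hold even with exact oracles, weights of both signs, $\bar{\mathcal C}=\mathcal C$ and unlimited computation.

The algorithm needs a net of convex functions. Let $\mathcal L$ consist of the functions $\max(0,A_1,\dots,A_n)$, where each $A_i$ is affine, has a (nonnegative) slope of length at most 1, and is at most $\sqrt d$ on $U$.

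**Lemma 3.** *For $0<\delta\le2\sqrt d$ there is a family $\mathcal N(\delta)$ of $2^{O(\delta^{-d/2})}$ functions such that every $g\in\mathcal L$ has some $\nu\in\mathcal N(\delta)$ with $g-\delta\le\nu\le g$ on $U$. Each member is a maximum of $\mathrm{poly}(1/\delta)$ affine functions with (nonnegative) slopes of length at most 1. The family can be listed in time $2^{\mathrm{poly}(1/\delta)}$.*

Algorithm 1 builds a pool of choices, each of which nearly minimizes a separable convex objective $\bar\psi$. It then returns the best small mixture from the pool.

> **Algorithm 1. PoolOpt: minimizing an anonymous $f$ with a linear optimizer**
>
> **Input:** accuracy $\epsilon$, objective $f$, assessor $\ell_\tau$, (nonnegative) optimizer $M_\tau$.
>
> 1. Let $\eta=\epsilon/8$, and let $L=2^J$ be the least power of two with $L\ge\sqrt d/\eta$. Let $\tau=\eta/(8L)$, $T=\lceil(4dL^2/\eta^2)^2\rceil$ and $m=\lceil d/\eta^2\rceil$.
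> 2. Let $\Psi=\{\max(0,\nu_0,2\nu_1,\dots,2^J\nu_J):\nu_j\in\mathcal N(2^j\eta)\}$.
> 3. For each $\psi\in\Psi$:
>    - Let $\chi(u)=\min_{v\in\mathbb R^d}\bigl(\psi(v)+\frac{L^2}{2\eta}|u-v|^2\bigr)$ and $x^0=0$.
>    - For $t=1,\dots,T$, let $c_t=M_\tau\bigl((\nabla\chi(x^{t-1}_k))_{k\le K}\bigr)$ and $x^t=\frac1t\sum_{s\le t}\ell_\tau(c_s)$.
>    - Let $x^\psi=x^T$, and let $c^\psi$ be the uniform mixture of $c_1,\dots,c_T$.
> 4. Find $(\psi_1,\dots,\psi_m)\in\Psi^m$ minimizing $f\bigl(\frac1m\sum_ix^{\psi_i}\bigr)$.
>
> **Output:** the uniform mixture of $c^{\psi_1},\dots,c^{\psi_m}$.

The algorithm has three useful features.

- Its oracle calls do not depend on $f$, so the objective can be chosen after the pool is built.
- The number of calls does not depend on $K$, so groups can be listed repeatedly, in proportion to their sizes, without extra calls.
- It also improves on AIK in their own normalization. An objective that is 1-Lipschitz in the unnormalized Euclidean norm is $\sqrt K$-Lipschitz here. For Schur-convex $f$ and $d=1$, their grid of about $(5\sqrt K/\epsilon)^K$ targets is replaced by $2^{O(K^{1/4}/\sqrt\epsilon)}$ calls.

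**Theorem 4.** *Let $f:U^K\to\mathbb R$ be anonymous and Lipschitz, and let $0<\epsilon\le1$.*

*(a) With a (nonnegative) linear optimizer (and $f$ nondecreasing), PoolOpt returns $c$ with*
$$f(\ell(c))\le\mathrm{opt}+\gamma(f)+\epsilon.$$
*It makes $2^{O(\epsilon^{-d/2})}$ oracle calls, with $\tau=\Theta(\epsilon^2)$. It also uses $K\,2^{\mathrm{poly}(1/\epsilon)}$ arithmetic operations and evaluations of $f$.*

*(b) There is a constant $C$ such that, if $\epsilon\le\gamma(f)$ and $K\ge C\epsilon^{-d-4}$, every reduction with error $\gamma(f)-\epsilon$ makes at least $\frac13e^{2\epsilon^2K/(9d)}-1$ calls.*

Hence a distributional objective can be minimized to every fixed accuracy with $2^{o(K)}$ calls if and only if it is Schur-convex. When it is, a number of calls independent of $K$ suffices. The dependence on $\epsilon$ in part (a) cannot be improved.

**Theorem 5.** *There is a constant $C$ such that, for all small $\epsilon$ and all $K\ge C\epsilon^{-d/2}$, some nondecreasing, Schur-convex, Lipschitz $f$ requires $2^{\Omega(\epsilon^{-d/2})}$ calls for error $\epsilon$.*

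The same threshold holds for algorithms that see the whole instance.

**Theorem 6.** *Let $f$ be distributional and $0<\epsilon\le\gamma(f)$. There are a number $t$ and a polynomial-time map from Boolean formulas $\varphi$ to instances of (1) with the following properties. Given $\varphi$, exact loss evaluation and exact linear optimization take polynomial time. If $\varphi$ is satisfiable then $\mathrm{opt}\le t$, and otherwise $\mathrm{opt}>t+\gamma(f)-\epsilon$. Achieving error $\gamma(f)-\epsilon$ on these instances is NP-hard.*

Objectives that depend strongly on one group, such as the maximum loss, have a large Lipschitz constant in $\|\cdot\|$. The upper bound extends to them at polynomial cost.

**Observation 7.** *If $K\ge2$ and $f$ satisfies only $|f(x)-f(y)|\le\|x-y\|_\infty$, then error $\gamma(f)+\epsilon$ is attainable with $K^{O(\epsilon^{-d/2})}$ calls.*

Theorem 4(b) does not extend to this class. The objective $\min_kl_k$ has transfer gap $1-1/K$, yet $K$ calls minimize it.

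## 5 Learning Applications

### 5.1 Agnostic Learning with Many Groups

Let $\mathcal X_1,\dots,\mathcal X_K$ be possibly overlapping groups of examples. As in AIK, group membership is available during training, and the probabilities $p_k^i=\Pr[x\in\mathcal X_k,\ y=i]\ge p_{\min}$ are known.

An *agnostic learner* for $\bar{\mathcal C}$ takes $\mathrm{poly}(1/\alpha,1/\delta)$ labeled examples from any distribution. With probability $1-\delta$, it returns a classifier in $\mathcal C$ whose error is within $\alpha$ of the best in $\bar{\mathcal C}$. Let $\ell_k(c)=(\mathrm{FPR}_k(c),\mathrm{FNR}_k(c))$, so that $d=2$.

**Corollary 8.** *With $2^{O(1/\epsilon)}$ calls to an agnostic learner and $2^{O(1/\epsilon)}\mathrm{poly}(K,1/p_{\min},1/\delta)$ examples, one can train a pool of classifiers with the following property. With probability $1-\delta$, simultaneously for all anonymous Lipschitz $f$, step 4 of PoolOpt yields a mixture $c$ with $f(\ell(c))\le\mathrm{opt}+\gamma(f)+\epsilon$.*

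*Proof.* We implement $M_\tau(w)$, for $w\ne0$, by label flipping as AIK do. Write $w_k=(w_k^0,w_k^1)$ and let
$$s(x,y)=\frac{p_{\min}}{K\|w\|}\sum_{k:\,x\in\mathcal X_k}\frac{w_k^y}{p_k^y}\in[-1,1].$$
Keep each label with probability $(1+s)/2$ and flip it otherwise. The error of $c$ on the new distribution is a constant plus $p_{\min}\langle w,\ell(c)\rangle/\|w\|$, so accuracy $\alpha=\tau p_{\min}$ suffices. Empirical rates on fresh examples implement $\ell_\tau$. Take a union bound over the calls, which do not depend on $f$, and apply Theorem 4(a). ∎

The lower bounds apply to proper learning, where $\mathcal C=\bar{\mathcal C}$. Give each group one positive and one negative example. A randomized classifier is then the same thing as a loss vector, and minimizing error on any labeled sample is one linear optimization. We claim no lower bound for unrestricted improper learning.

### 5.2 Specific Objectives

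**Inequality indices.** Let $G_1,\dots,G_r$ be any number of anonymous convex functions, such as the variance, the mean absolute difference, or the average loss of the worst-off tenth. Then $h(\text{mean},G_1,\dots,G_r)$ is Schur-convex whenever $h$ is nondecreasing in each $G_j$, however it depends on the mean. This covers AIK's Gini objective, once its denominator is bounded below, and the regulator's rule of Section 1.

**Averages of per-group scores.** Let $f=\bar g$, and let $\breve g$ be the largest convex function below $g$. Then
$$\gamma(f)=\max_U\,(g-\breve g).$$
For the upper bound, $x\prec y$ implies that the average of $\breve g$ over $x$ is at most its average over $y$, which is at most $\bar g(y)$. For the lower bound, let $u$ attain the maximum. Let the entries of $y$ approximate a distribution with mean $u$ on which $g$ averages $\breve g(u)$, and let every entry of $x$ be the mean of $y$. So no subexponential reduction improves on replacing $g$ by its convex envelope.

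For $g(u)=\sqrt u$ the gap is $1/4$. This $g$ is a uniform limit of Lipschitz functions, so the lower bounds apply to it.

For the F1 score with base rate $1/2$, false positive rate $a$ and false negative rate $b$, we have $1-\mathrm{F1}=(a+b)/(2+a-b)$. At $b=0$ and $a=0,\frac12,1$ this takes the values $0,\frac15,\frac13$. The average per-group F1 loss therefore has transfer gap at least $1/30$.

**Trimmed means.** The mean of the middle half of the losses is 0 at $(0,0,0,1)$, and is $\frac13$ at the more equal vector $(0,\frac13,\frac13,\frac13)$. Discarding outlying groups thus turns a one-call problem into one where any fixed error below $1/3$ is intractable.

## 6 Schur-Concave Losses

Theorem 4(b) does not say how much exponentially many calls can achieve. We determine this for Schur-concave objectives. Let $\mathrm{err}_f(K,Q)$ be the infimum of the errors of reductions for $f_K$ that make at most $Q$ calls to exact oracles. Define

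$$D_f(R)=\sup_Y\ \inf_{V:\ I(Y;V)\le R}\ \Bigl(f(\mathbb E[Y\mid V])-f(Y)\Bigr),\tag{3}$$

where $Y\in U$ and $V$ are finitely supported and jointly distributed. One can think of $Y$ as the loss of a random group at the optimum, and of $V$ as a description of that loss in $R$ nats.

**Theorem 9.** *If $f$ is distributional and Schur-concave, then for every $R>0$,*
$$\lim_{K\to\infty}\mathrm{err}_f(K,e^{RK})=D_f(R).$$

Suppose $f=\bar g$ with $g$ smooth and concave. The difference in (3) is then the expected Bregman divergence of $-g$ between $Y$ and its best reconstruction from $V$ (Banerjee et al., 2005). In this case $D_f$ is Shannon's distortion–rate function for the worst source on $U$.

## 7 Conclusions

The transfer principle is usually adopted on ethical grounds. For anonymous Lipschitz objectives over many groups, it is also exactly the condition under which a system built for average loss can be reused efficiently. A designer who respects it may otherwise shape the objective freely. A designer who violates it by $\gamma$ must accept error $\gamma$ or exponential cost. We leave open the exact exponential rate for objectives that are neither Schur-convex nor Schur-concave.

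## Appendix

### A.1 Proof of Theorem 4(a)

*Proof of Lemma 3.* We use Bronshtein's theorem: for fixed $d$ and $B$, the convex 1-Lipschitz functions $U\to[-B,B]$ can be covered by $2^{O(\delta^{-d/2})}$ sup-norm balls of radius $\delta$.

Given $g\in\mathcal L$, discard each $A_i$ that is negative throughout $U$. The others have $|A_i(0)|\le\sqrt d$. Round their coefficients toward zero, to multiples of $\delta/(4d+4)$. This changes $g$ by at most $\delta/4$ on $U$.

There are $\mathrm{poly}(1/\delta)$ rounded affine functions, so their maxima with 0 form an explicit, uniformly bounded family of size $2^{\mathrm{poly}(1/\delta)}$. Greedily select a maximal $\delta/4$-separated subfamily, computing distances by linear programming. Bronshtein's theorem bounds its size, and each $g\in\mathcal L$ is within $\delta/2$ of a member. Subtract $\delta/2$ from every member. ∎

It follows that
$$\log|\Psi|\le\sum_{j\ge0}O\bigl((2^j\eta)^{-d/2}\bigr)=O(\epsilon^{-d/2}).$$
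Since $T=\mathrm{poly}(1/\epsilon)$, this gives the bounds on calls and time. The next lemma is the standard Frank–Wolfe analysis of step 3.

**Lemma 10.** *For every $\psi\in\Psi$ and $y\in\ell(\bar{\mathcal C})$, we have $\bar\psi(x^\psi)\le\bar\psi(y)+\eta$.*

*Proof.* The function $\psi$ is convex and $L$-Lipschitz, and $\chi$ is its Moreau envelope. So $\chi$ is convex and $\psi-\eta/2\le\chi\le\psi$. Its gradient is $(L^2/\eta)$-Lipschitz. Each gradient is a convex combination of slopes of $\psi$, so it has length at most $L$ (and is nonnegative).

Let $e_t=\bar\chi(x^t)-\bar\chi(y)$. The $t$-th query $w$ is the gradient of $\bar\chi$ at $x^{t-1}$ with respect to $\langle\cdot,\cdot\rangle$. Definition 1 and convexity give
$$\langle w,\ell_\tau(c_t)-x^{t-1}\rangle\le\langle w,y-x^{t-1}\rangle+2\tau L\le-e_{t-1}+2\tau L.$$
We have $x^t-x^{t-1}=(\ell_\tau(c_t)-x^{t-1})/t$, and $U^K$ has diameter $\sqrt d$. Smoothness therefore yields
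$$te_t\le(t-1)e_{t-1}+2\tau L+\frac{dL^2}{2\eta t}.$$
Summing, and using $\sum_{t\le T}1/t\le2\sqrt T$, we get $e_T\le2\tau L+dL^2/(\eta\sqrt T)\le\eta/2$. Passing from $\chi$ to $\psi$ costs another $\eta/2$. ∎

The main step shows that some mixture from the pool is close to an evened-out version of $y$.

**Lemma 11.** *For every $y\in\ell(\bar{\mathcal C})$ there are $x\in\mathrm{conv}\{x^\psi:\psi\in\Psi\}$ and $z\prec y$ with $\|x-z\|\le6\eta$. (In the nonnegative case, $\|(x-z)_+\|\le6\eta$.)*

*Proof.* Suppose not. Separate the convex hull from $\Pi(y)$, or in the nonnegative case from $\Pi(y)-\mathbb R_+^{dK}$. This gives a (nonnegative) $w$ with $\|w\|=1$ and
$$\langle w,x^\psi\rangle>\max_{z\in\Pi(y)}\langle w,z\rangle+6\eta\qquad\text{for all }\psi\in\Psi.\tag{4}$$

The maximum is an assignment problem. By linear programming duality, it equals $\frac1K\sum_kb_k+\frac1K\sum_ib_i'$ for some numbers satisfying $b_k+b_i'\ge w_k\cdot y_i$ for all $k,i$. Put
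$$A_k(u)=w_k\cdot u-b_k,\qquad\phi=\max_kA_k,\qquad\bar b=\tfrac1K\textstyle\sum_kb_k.$$
Then $\phi(y_i)\le b_i'$, so
$$\bar b+\bar\phi(y)\le\max_{z\in\Pi(y)}\langle w,z\rangle.\tag{5}$$
Adding one constant to every $b_k$ preserves (5), so assume $\min_U\phi=0$. Each $A_k$ is at most 0 at the minimizer, so $A_k\le\sqrt d\,|w_k|$ on $U$.

Sort the indices by scale. Let $I_0=\{k:|w_k|\le1\}$ and $I_j=\{k:2^{j-1}<|w_k|\le2^j\}$ for $1\le j\le J$. Then
$$g_j=\max\bigl(0,\ \max_{k\in I_j}2^{-j}A_k\bigr)\in\mathcal L.$$
Choose $\nu_j\in\mathcal N(2^j\eta)$ with $g_j-2^j\eta\le\nu_j\le g_j$, and let $\psi=\max(0,\max_j2^j\nu_j)\in\Psi$. On $U$ we have $0\le\psi\le\phi$, and for every $k$,
$$A_k\le\psi+\eta(1+4|w_k|^2).\tag{6}$$
Indeed, if $k\in I_j$, then $A_k\le2^jg_j\le\psi+4^j\eta$, and $4^j\le1+4|w_k|^2$. If instead $|w_k|>2^J\ge\sqrt d/\eta$, then $A_k\le\sqrt d\,|w_k|\le\eta|w_k|^2$.

Evaluate (6) at $x_k^\psi$ and average over $k$. Using $\|w\|=1$, then Lemma 10 and $\psi\le\phi$, we get
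$$\langle w,x^\psi\rangle\le\bar b+\bar\psi(x^\psi)+5\eta\le\bar b+\bar\phi(y)+6\eta.$$
Together with (5), this contradicts (4). ∎

*Proof of Theorem 4(a).* Fix $y\in\ell(\bar{\mathcal C})$, and take $x$ and $z$ from Lemma 11. Then $f(x)\le f(z)+6\eta$. (In the nonnegative case, $x$ is within $6\eta$ of the coordinatewise minimum of $x$ and $z$, where $f$ is at most $f(z)$.) By (2), $f(z)\le f(y)+\gamma(f)$.

Now apply Maurey's sampling argument. Draw $m$ of the vectors $x^\psi$ independently, according to their weights in $x$. Their average has expected squared distance at most $d/m\le\eta^2$ from $x$. So the minimum in step 4 is at most $f(y)+\gamma(f)+7\eta$. The true loss vector of the output is within $\tau\le\eta$ of its assessed loss vector, which completes the proof. ∎

*Proof of Observation 7.* Take $J=\lceil\log_2K\rceil$ and $L=2^J$, and draw every $\nu_j$ from $\mathcal N(\eta)$. Then $|\Psi|=K^{O(\epsilon^{-d/2})}$ and $T=\mathrm{poly}(K/\epsilon)$, and Lemma 10 is unchanged.

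In Lemma 11, separate in the norm $\|\cdot\|_\infty$. This gives $\frac1K\sum_k|w_k|=1$, so every $k$ lies in some $I_j$. Inequality (6) becomes $A_k\le\psi+\eta(1+2|w_k|)$, and we obtain $\|x-z\|_\infty\le4\eta$. In step 4, choose a mixture whose assessed loss is within $\eta$ of the minimum of $f$ on the convex hull. The assessment error in $\|\cdot\|_\infty$ is at most $\sqrt K\tau\le\eta$. ∎

### A.2 Proofs of Theorems 4(b) and 5

Here an instance is a compact convex set $F\subseteq U^K$, and each choice is its own loss vector. Given a nonempty compact convex $F_0$, say that $w$ *exposes* a point $Z$ if $\langle w,Z\rangle<\min_{z\in F_0}\langle w,z\rangle$.

**Lemma 12.** *Let $Z\in U^K$ be random with finite support. Suppose each fixed $w$ exposes $Z$ with probability at most $\rho$, and that always $f(Z)<\min_{F_0}f-\Delta$. Then every reduction with error $\Delta$ makes at least $\frac2{3\rho}-1$ calls.*

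*Proof.* Fix an exact optimizer $M$ for $F_0$. An exact optimizer for $F_Z=\mathrm{conv}(F_0\cup\{Z\})$ answers $Z$ when $w$ exposes $Z$, and answers $M(w)$ otherwise.

Fix the coins of a reduction that makes at most $Q$ calls, and run it against $M$. Its queries and its output $z$ do not depend on $Z$. If $z\notin F_0$, add to the queries a vector that exposes $z$. With probability at least $1-(Q+1)\rho$, none of these vectors exposes $Z$.

In that event the run on $F_Z$ is identical. The output $z$ then lies either outside $F_Z$ or in $F_0$, and the reduction fails in both cases. Hence $(Q+1)\rho\ge2/3$. ∎

**Lemma 13.** *Let $Z_1,\dots,Z_K\in U$ be independent, with $\mathbb EZ=x$. Let $F_0=\{z\in U^K:\|z-x\|\le r\}$. Then each $w$ exposes $Z$ with probability at most $e^{-2r^2K/d}$.*

*Proof.* The points of $U^K$ exposed by $w$ form a convex set that misses the ball of radius $r$ about $x$. So there is a $v$ with $\|v\|=1$ and $\langle v,z-x\rangle\ge r$ for all of them. The variable $v_k\cdot Z_k/K$ ranges over an interval of length at most $\sqrt d\,|v_k|/K$. The squares of these bounds sum to $d/K$. Apply Hoeffding's inequality. ∎

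*Proof of Theorem 4(b).* Let $x\prec y$ attain $\gamma(f)$, with $x_k=\sum_iB_{ki}y_i$, and let $r=\epsilon/3$. Independently for each $k$, let $Z_k=y_i$ with probability $B_{ki}$. Then $\mathbb EZ=x$.

We claim that $Z$ is usually near a rearrangement of $y$. Partition $U$ into $m=O(r^{-d})$ cells of diameter at most $r/2$. Suppose cell $a$ contains $n_a$ of the $y_i$ and $N_a$ of the $Z_k$. The columns of $B$ sum to 1, so $N_a$ has mean $n_a$ and variance at most $n_a$. Hence
$$\mathbb E\sum_a|N_a-n_a|\le\sum_a\sqrt{n_a}\le\sqrt{mK}.$$
Match entries of $Z$ to entries of $y$ within cells as far as possible, and match the rest arbitrarily. If $K\ge16d^2m/r^4$, this gives
$$\mathbb E\min_\pi\|Z-\pi y\|^2\le r^2/4+d\sqrt{m/K}\le r^2/2.$$
By Markov's inequality and anonymity, $f(Z)\le f(y)+r$ with probability at least $1/2$.

Condition on this event, which at most doubles the bound in Lemma 13. On the set $F_0$ of that lemma,
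$$f\ge f(x)-r\ge f(Z)+\gamma(f)-2r>f(Z)+\gamma(f)-\epsilon.$$
Apply Lemma 12 with $\rho=2e^{-2r^2K/d}$. ∎

*Proof of Theorem 5.* Let $h^2=49\sqrt d\,\epsilon$. Let $a_1,\dots,a_n$ be the points of $\{h,4h,7h,\dots\}^d$ in $[h,1-h]^d$. Then $n=\Theta(\epsilon^{-d/2})$, and we may assume $K\ge2n$. Let $e_1$ be the first coordinate vector. For $S\subseteq\{1,\dots,n\}$ define
$$\phi_S(u)=\max_j\Bigl(2a_j\cdot u-|a_j|^2+\mathbb 1[j\in S]\,h\,|e_1\cdot(u-a_j)|\Bigr),$$
and let
$$f=\frac1{3\sqrt d}\min_{|S|=\lceil n/2\rceil}\bar\phi_S.$$
Each $\phi_S$ is convex, with nonnegative slopes of length at most $3\sqrt d$. So $f$ is Schur-convex, nondecreasing and Lipschitz.

Let $s=\lfloor K/(2n)\rfloor$, so that $2sn\ge K/2$. For $t\in[0,1]^n$, let $x(t)$ place $s$ groups at each of the points $a_i\pm t_ihe_1$, and any remaining groups at $a_1$. The map $t\mapsto x(t)$ is affine.

At $u=a_i\pm t_ihe_1$, the $i$-th term of $\phi_S$ is at least $|u|^2-h^2$. For $j\ne i$ we have $|u-a_j|\ge2h$, so the $j$-th term is at most
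$$|u|^2-|u-a_j|^2+h|u-a_j|\le|u|^2-2h^2.$$
The $i$-th term is therefore the maximum. Its linear part cancels between the two signs, leaving
$$\bar\phi_S(x(t))=\kappa+\frac{2sh^2}K\sum_{i\in S}t_i,$$
where $\kappa$ depends on neither $S$ nor $t$.

Let $Z=x(t)$, where $t$ is uniform on $\{0,1\}^n$ conditioned on having at least $n/2$ zeros. The conditioning event has probability at least $1/2$, and $f(Z)=\kappa/(3\sqrt d)$.

Let $F_0$ be the image of $\{t\in[0,1]^n:\frac1n\sum_i(t_i-\frac12)^2\le\frac1{64}\}$. For such $t$ and $|S|\ge n/2$, we have $\sum_{i\in S}t_i\ge n/4-n/8$. So on $F_0$,
$$f\ge f(Z)+\frac{h^2}{48\sqrt d}>f(Z)+\epsilon.$$
Linear functions of $x(t)$ are affine in $t$. Lemma 13, applied to the $n$ scalar coordinates of $t$, therefore gives $\rho=2e^{-n/32}$. Apply Lemma 12. ∎

### A.3 Proof of Theorem 6

We use the following result of Guruswami and Sudan (2000). For each prime $q$ and each $\delta>0$ there are polynomial-time encoders $E:\{0,1\}^n\to\mathbb Z_q^N$, with $N=\mathrm{poly}(n)$, that can be list decoded in this sense: given any word, one can list in polynomial time all messages whose codewords agree with it in at least $(1/q+\delta)N$ places.

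**The instance.** Fix $x\prec y$ on some number $K_0$ of groups, with $f(x)-f(y)>\gamma(f)-\epsilon/2$. By continuity we may assume that $y$ is rational and that $x=\frac1q\sum_{a\in\mathbb Z_q}\pi_ay$, for a prime $q$ and permutations $\pi_a$. For $a\in\mathbb Z_q$, let $y^a$ be the concatenation $(\pi_{a+s}y)_{s\in\mathbb Z_q}$. The average $x'$ of the vectors $y^a$ consists of $q$ copies of $x$.

Fix a rational $\beta\in(0,\epsilon^2/4]$. Let $\varphi$ have $n$ variables, take the code above with $\delta=\beta/(dq)$, and let $K=NqK_0$. Let $X$ consist of $N$ copies of $x'$. For an assignment $\sigma$, let
$$Z(\sigma)=\bigl(y^{E(\sigma)_1},\dots,y^{E(\sigma)_N}\bigr).$$
Then $f(X)=f(x)$ and $f(Z(\sigma))=f(y)$. Set $t=f(y)$. With $i$ running over all $dK$ real coordinates, let
$$F_0=\Bigl\{z\in U^K:\sum_i|z_i-X_i|\le\beta K\Bigr\}.$$

The choices are mixtures of rational points of $F_0$ and satisfying assignments $\sigma$, where $\sigma$ has loss $Z(\sigma)$. On $F_0$ we have $\|z-X\|\le\sqrt\beta\le\epsilon/2$, so $f>t+\gamma(f)-\epsilon$. This proves both claims about $\mathrm{opt}$. If $\varphi$ is satisfiable, any choice with error at most $\gamma(f)-\epsilon$ must contain a satisfying assignment.

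**The linear optimizer.** Given a rational $w$, start at $X$ and visit the coordinates in decreasing order of $|w_i|$. Move each toward the end of $[0,1]$ that minimizes $w_iz_i$, as far as possible, until the total movement reaches $\beta K$. Call the result $z^*$. Let $\theta$ be the value of $|w_i|$ at which the budget ran out, or 0 if it never did. Let $w'$ be $w$ with its coordinates clipped to $[-\theta,\theta]$.

The point $z^*$ minimizes $\langle w-w',\cdot\rangle$ over all of $U^K$, and $\langle w',z^*-X\rangle=-\theta\beta$. So for every $z\in U^K$,
$$\langle w,z-z^*\rangle\ge\langle w',z-X\rangle+\theta\beta.$$
The right side is nonnegative on $F_0$, so $z^*$ is optimal there. Moreover, $Z(\sigma)$ can beat $z^*$ only if $\theta>0$ and
$$\langle v,Z(\sigma)-X\rangle>\beta,\qquad\text{where }v=-w'/\theta\in[-1,1]^{dK}.\tag{7}$$

It remains to list the assignments satisfying (7). Split $v$ into blocks $v^1,\dots,v^N$, and let
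$$u_b(a)=\frac{v^b\cdot(y^a-x')}{dqK_0}.$$
Then $|u_b(a)|\le1$ and $\sum_au_b(a)=0$, so $p_b(a)=(1+u_b(a))/q$ is a probability distribution on $\mathbb Z_q$. Condition (7) says that
$$\frac1N\sum_bp_b(E(\sigma)_b)>\frac1q+\delta.$$

Generate a word whose $b$-th letter has law $p_b$, by applying all $N$ inverse distribution functions to one uniform variable. At most $qN$ words can arise, and they are easy to list. If $\sigma$ satisfies (7), the expected agreement with $E(\sigma)$ exceeds $(1/q+\delta)N$, so one of these words agrees that much.

The optimizer list decodes every such word and keeps the assignments that satisfy $\varphi$. It returns the best choice among these and $z^*$. ∎

### A.4 Proof of Theorem 9

Write $D(Y,R)$ for the infimum in (3). For $0<R_1<R_2$,
$$D(Y,R_2)\le D(Y,R_1)\le D(Y,R_2)+\sqrt{d(1-R_1/R_2)}.\tag{8}$$
For the second inequality, erase $V$ independently with probability $1-R_1/R_2$. This multiplies $I(Y;V)$ by $R_1/R_2$, and changes $\mathbb E[Y\mid V]$ only when an erasure occurs.

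We also use the standard count of a type class (Csiszár and Körner, 2011). The number of words of length $K$ over $m$ letters with empirical law $P$ lies between $(K+1)^{-m}e^{KH(P)}$ and $e^{KH(P)}$.

**Lower bound.** Fix $Y$ with law $P$, and fix $R<R_1<R_2$. Choose empirical laws $P_K\to P$ on the support of $P$. Let $\mathcal T\subseteq U^K$ be the set of vectors with empirical law $P_K$, and let $Z$ be uniform on $\mathcal T$. Then $f(Z)=f(Y)+o(1)$.

Let $F_0$ be the set of means of distributions $\mu$ on $\mathcal T$ with
$$H(\mu)\ge\ln|\mathcal T|-R_1K.$$
This set is compact, and it is convex because entropy is concave. Suppose some $w$ exposed at least an $e^{-R_1K}$ fraction of $\mathcal T$. The uniform distribution on those points would have a mean that is both exposed and in $F_0$, which is impossible. So we may take $\rho=e^{-R_1K}$ in Lemma 12.

Let $z\in F_0$ be the mean of $\mu$. The marginals $\mu_1,\dots,\mu_K$ average to $P_K$, and
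$$\frac1K\sum_kH(\mu_k)\ge\frac{H(\mu)}K\ge H(P)-R_1-o(1).$$
Write $P=(1-\alpha)P_K+\alpha P'$, where $P'$ is a probability distribution and $\alpha=o(1)$. Define a pair $(Y,V)$ as follows. With probability $1-\alpha$, let $V$ be a uniform index $k$ and draw $Y\sim\mu_k$. Otherwise let $V=0$ and draw $Y\sim P'$.

Then $Y\sim P$ and $\mathbb E[Y\mid V=k]=z_k$. Also $I(Y;V)\le R_1+o(1)\le R_2$ for large $K$. Hence, uniformly over $z\in F_0$,
$$f(z)\ge f(\mathbb E[Y\mid V])-\sqrt{d\alpha}\ge f(Z)+D(Y,R_2)-o(1).$$
Since $R<R_1$, Lemma 12 gives $\liminf_K\mathrm{err}_f(K,e^{RK})\ge D(Y,R_2)$. Let $R_2\downarrow R$ using (8), and take the supremum over $Y$.

**Upper bound.** We use AIK's main theorem. For fixed $n$, their algorithm GroupOpt minimizes any function of $n$ scalar losses that is 1-Lipschitz in the Euclidean norm, to within $\eta$, with $\mathrm{poly}(1/\eta)$ calls.

Fix $\eta>0$ and $0<R_1<R_2<R$. Partition $U$ into $m$ convex cells of diameter at most $\eta$, and pick a representative point in each. For a labeling $v\in\{1,\dots,m\}^K$, let $A_vx$ replace each $x_k$ by the average over the groups that share its label. Then $A_vx\prec x$, and $A_v$ does not increase distances.

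The value $f(A_vx)$ is a 1-Lipschitz function of at most $md$ block averages. A linear function of these averages is a linear function of $x$. So GroupOpt minimizes $f(A_v\ell(c))$ to within $\eta$, with a number of calls independent of $K$.

The reduction considers each of the at most $(K+1)^m$ vectors of label counts. For each, it draws $\lceil e^{R_2K}\rceil$ independent uniform labelings with those counts. It runs GroupOpt on every labeling drawn, and returns the result with the least $f$. For large $K$ it makes at most $e^{RK}$ calls.

To analyze it, take $y\in\ell(\bar{\mathcal C})$ with $f(y)\le\mathrm{opt}+\eta$. Round its entries to the cell representatives to get $\hat y$, and let $Y$ have the empirical law of $\hat y$. Choose $V$ with $I(Y;V)\le R_1$ and
$$f(\mathbb E[Y\mid V])\le f(\hat y)+D_f(R_1)+\eta.$$
Replace $V$ by the index of the cell containing $\mathbb E[Y\mid V]$. This does not increase the mutual information. Since the cells are convex, it moves the conditional mean by at most $\eta$.

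Next choose a labeling $v$ so that each pair $(a,b)$ occurs among the $(\hat y_k,v_k)$ a number of times within 1 of $K\Pr[Y=a,V=b]$. Both $I(Y;V)$ and $f(\mathbb E[Y\mid V])$ are continuous functions of the joint law on this fixed $m\times m$ alphabet, and hence uniformly continuous. So, uniformly over instances, the empirical mutual information of $(\hat y,v)$ is at most $R_1+o(1)$, and
$$f(A_v\hat y)\le f(\hat y)+D_f(R_1)+2\eta+o(1).\tag{9}$$

Inequality (9) holds for every labeling that has the same joint counts with $\hat y$. Apply the type-class count within each level set of $\hat y$. A uniform labeling with the label counts of $v$ then has those joint counts with probability at least $(K+1)^{-m^2}e^{-K(R_1+o(1))}$.

Since $R_2>R_1$, the reduction draws such a labeling with probability $1-o(1)$. Call it $v$, and let $c$ be the choice GroupOpt returns for it. By Schur-concavity and (9),
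$$f(\ell(c))\le f(A_v\ell(c))\le f(A_vy)+\eta\le f(A_v\hat y)+2\eta\le\mathrm{opt}+D_f(R_1)+6\eta+o(1).$$
Let $K\to\infty$, then $\eta\to0$, and finally $R_1\uparrow R$ using (8). ∎
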